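# Approximating MAX SAT under all weightings by moderately exponential lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lists of truth assignments that depend only on a CNF formula and contain a ρ-approximate solution of MAX SAT for every nonnegative weighting of its clauses. For every fixed ρ ∈ [1/2, 1], we show that the shortest such list for a formula with $m$ clauses has worst-case size $2^{(c(\rho)+o(1))m}$, for an explicit function $c$. The extremal construction changes at ρ ≈ 0.974. For ρ = 1 we find the exact size, which gives an analogue of the Moon–Moser theorem: a formula with $m$ clauses, of any lengths, has at most $3^{m/3}$ maximal satisfiable subsets.

## 1 Introduction

MAX SAT asks for the best compromise among clauses that cannot all be satisfied. Which compromise is best depends on the weights of the clauses, and these may be unknown or subject to change. For this reason, and for the analysis of inconsistent systems of constraints, much work is devoted to listing the maximal satisfiable subsets of a formula, or their complements, the minimal correction sets [6, 11, 14].

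Moderately exponential approximation shortens an exhaustive search at the price of a controlled loss in the objective. It was applied to MAX SAT in [5] and then by Escoffier, Paschos and Tourniaire [8]. They treat satisfiability as a hereditary property of sets of clauses, and they prune a search tree to reach any prescribed ratio ρ. We ask how far such a search can be pruned *if its leaves must serve every weighting of the clauses at once*. Unlike the running time for a single weighting, this quantity admits unconditional exponential lower bounds, and we determine its exponent for every ratio. With $m$ clauses, $2^{(c(\rho)+o(1))m}$ assignments are always sufficient and sometimes necessary, where

$$
c(\rho)=\begin{cases}
\frac12\bigl(1-H(q)\bigr) & \text{if } 1/2\le\rho\le\rho_0,\\[2pt]
\frac13\bigl(\log 3-H(2q)-2q\bigr) & \text{if } \rho_0\le\rho\le1 .
\end{cases}
$$

Here $q=1-\rho$, $H$ is the binary entropy, logarithms are to base 2, and $\rho_0\approx0.974$ is the point where the two expressions meet.

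| ρ | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 | 1 |
|---|---|---|---|---|---|---|---|
| $2^{c(\rho)}$ | 1.010 | 1.042 | 1.101 | 1.202 | 1.281 | 1.389 | 1.442 |

Table 1: The optimal base of the exponential.

For ρ = 1 the question is how many maximal satisfiable subsets $m$ clauses can have. The answer equals the largest number of maximal independent sets in a graph with $m$ vertices. To our knowledge, neither the exact nor the approximate bound was known.

Section 2 gives the definitions, earlier results, the lower bound and two reduction rules. In Section 3 we build one search tree on which all the upper bounds rest. Section 4 uses it to count maximal satisfiable subsets, and Section 5 prunes it by sampling. Section 6 closes with remarks on other objectives and on MIN SAT.

## 2 Preliminaries and notations

A formula $F$ is a family of $m$ disjunctive clauses. Clauses may be repeated, and neither their lengths nor the number of variables is restricted. A *ρ-list* for $F$ is a list of truth assignments such that, for every nonnegative weighting of the clauses, some member satisfies at least ρ times the optimal weight. We write $N_\rho(m)$ for the least $N$ such that every formula with $m$ clauses has a ρ-list of size at most $N$. The notation $O^*$ hides factors polynomial in the input length.

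The shortest 1-list has one member for each inclusion-maximal satisfiable set of clauses. These clearly suffice. They are also needed, because weighting such a set by 1 and the other clauses by 0 forces the list to contain an assignment satisfying exactly that set.

For $m\ge2$, let $g(m)$ be $3^{m/3}$, $4\cdot3^{(m-4)/3}$ or $2\cdot3^{(m-2)/3}$ according as $m\equiv0,1,2 \pmod 3$. By [15, 17], this is the largest number of maximal independent sets in a graph with $m$ vertices.

The exact algorithm of [3] runs in time $O^*(1.3247^m)$, and the basic pruning of [8] reaches ratio ρ in time $O^*(1.618^{(2\rho-1)m})$. These algorithms do not produce ρ-lists, since their rules preserve a good solution only for unit weights. Following the refutation of the Exponential Time Hypothesis, MAX $k$-SAT with given polynomially bounded integer weights is even solvable in time $2^{O(km/\sqrt{\log m})}$ [12, Proposition 3.11]. We claim no speed-up for a single known weighting.

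A ρ-list is an approximate convex Pareto set in the sense of [7], with one objective per clause. The uniform sampling of [2] also ignores the weights, but it is analysed in terms of the number of variables and the clause length. Our analysis borrows weighted measures for counting from measure and conquer [9], and the use of random branching and relative entropy for approximation from [10].

For an integer $s\ge1$ and $q\in[0,1/2]$, let $\pi_{s,q}$ be the distribution on $s$ points that gives mass $\min(q,1/s)$ to all points except one distinguished point. Let $D_s(q)$ be $\log s$ minus its entropy. Thus $D_1=0$, $D_2(q)=1-H(q)$, and $D_3(q)=\log3-H(2q)-2q$ for $q\le1/3$. Also, $D_s(q)=0$ for $q\ge1/s$. We define the continuous function

$$c(\rho)=\max\left\{\frac{D_2(1-\rho)}2,\ \frac{D_3(1-\rho)}3\right\}.$$

For $s\ge2$ and $0<q<1/s$ we have

$$D_s''(q)=\frac{s-1}{q\,(1-(s-1)q)\ln2}. \tag{1}$$

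So $D_3/3-D_2/2$ is convex on $[0,1/3]$. It is positive at 0 and negative on $[1/3,1/2)$, and hence changes sign exactly once, at $q\approx0.0256$. This gives the formula of Section 1.

The lower bound is the sphere-covering bound for codes [4], applied to disjoint copies of a small formula. For $s\ge2$, let $F_s$ consist of the $s$ clauses $x_1,\dots,x_{s-1}$ and $\neg x_1\vee\dots\vee\neg x_{s-1}$. It is unsatisfiable, but any $s-1$ of its clauses are satisfiable.

**Proposition 1.** *For $1/2\le\rho\le1$, we have $N_\rho(m)\ge2^{c(\rho)m-O(1)}$, even if only weights 0 and 1 are allowed. Moreover, $N_1(m)\ge g(m)$ for $m\geq 2$.*

*Proof.* Let $s\in\{2,3\}$ and $q=1-\rho$. Take $k=\lfloor m/s\rfloor$ copies of $F_s$ on disjoint variables, and pad with unit clauses of weight 0 on new variables. In each copy, independently, give weight 0 to a uniformly random clause and weight 1 to the others. The optimum is $(s-1)k$.

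Fix an assignment, and fix in each copy a clause that it falsifies. These $k$ clauses have weight 1 independently, each with probability $(s-1)/s$. The assignment is ρ-approximate only if at most $(s-1)qk$ of them have weight 1. By the Chernoff bound, this has probability at most $2^{-kD_s(q)}$. A ρ-list therefore has at least $2^{kD_s(q)}$ members.

For the second claim, take disjoint copies of $F_3$ together with at most two copies of $F_2$. □

For the upper bounds we need to simplify a formula without deciding which clauses to give up. A *state* is a family of disjoint nonempty sets of clauses of $F$, called *groups*. Each group has a *label*, which is a possibly empty disjunction containing no two opposite literals. Clauses in no group are *settled*, and to settle a group is to remove it. Initially the tautological clauses are settled, and every other clause forms a group labeled by itself.

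*Setting* a literal $\ell$ to true settles the groups whose labels contain $\ell$ and deletes $\neg\ell$ from the other labels. *Branching* on a variable $x$ creates two states, one by setting $x$ and one by setting $\neg x$. We use two reductions.

**Reduction 1.** Suppose that a partial assignment satisfies every label in which one of its variables occurs (an autarky [16]). Set all its literals. In particular, this applies to a *pure* literal, one that occurs in some label while its negation occurs in none.

**Reduction 2.** Suppose that $x$ occurs only in the label $x\vee A$ of a group $K$, and $\neg x$ only in the label $\neg x\vee B$ of a group $K'$. Replace them by the group $K\cup K'$, labeled $A\vee B$. If $A\vee B$ contains opposite literals, settle this group.

Reduction 2 is the resolution rule used in [3, 8], except that we remember which clauses were merged. A false label then costs one clause of its group, and we are free to choose which.

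**Lemma 1.** *Consider a state obtained from the initial one by setting literals and applying the reductions. Given an assignment $a$, choose one clause in each group whose label $a$ falsifies. Then one can compute in polynomial time an assignment satisfying all clauses of $F$ that were not chosen.*

*Proof.* In the initial state, $a$ itself will do. Otherwise we undo the last operation, and modify $a$ so that the groups with false labels are again exactly those containing a chosen clause. If the operation set some literals, we make them true in $a$.

Suppose it was Reduction 2. If $a$ satisfies $A$, we make $x$ false; otherwise, if $a$ satisfies $B$, we make $x$ true. In both cases the two old labels become true. If $a$ falsifies $A\vee B$, we make $x$ false when the chosen clause is in $K$, and true when it is in $K'$. The lemma follows by induction. □

## 3 A search tree for all weightings

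### 3.1 Building the tree

Call a state *reduced* if it has no pure literal and Reduction 2 does not apply. We only consider variables that still occur in a label. For a literal $\ell$, let $t(\ell)$ be the total size of the groups whose labels contain $\ell$.

In a reduced state, we name the literals so that $t(x)\le t(\neg x)$ for every variable $x$. If $t(x)=1$, then $x$ occurs in the label of a single group $K_x$, of size 1. In that case $\neg x$ occurs in at least two labels, since Reduction 2 does not apply. We call $x$ a *unit variable* if, in addition, the label of $K_x$ is just $x$.

A *graph state* is a reduced state in which every variable $x$ is a unit variable and $\neg x$ occurs in exactly two labels. We view it as a loopless multigraph. The vertices are the groups other than the $K_x$, and $x$ is an edge joining the two groups whose labels contain $\neg x$. A vertex $v$ has a size $s(v)$ and a degree $d(v)$. Branching on an edge $x=uv$ has the following effects.

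- Setting $x$ *deletes* the edge: $K_x$ is settled, and all vertices remain.
- Setting $\neg x$ *takes* the edge: $u$ and $v$ are settled, and $K_x$ becomes an isolated vertex of size 1. Every other edge $y$ between $u$ and $v$ becomes pure, so $K_y$ is settled. For every edge $y$ from $u$ or $v$ to a third vertex, Reduction 2 merges $K_y$ into that vertex, raising its size by 1 and lowering its degree by 1.

In both cases the reduced result is again a graph state.

**Algorithm 1.** Start from the initial state. At each node, set pure literals and apply Reduction 2 until the state is reduced. If all labels are empty, the node is a leaf. Otherwise use the first case that applies.

a) Some variable $x$ has $t(x)\ge2$. Branch on $x$.

b) The label of some $K_x$ contains a positive literal $y\ne x$. Branch on $y$.

c) The label of some $K_x$ contains $\neg y$, where $y$ is a unit variable. Branch on $y$.

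d) Some variable is not a unit variable. Make all such variables false, and start the treatment of the node again.

e) Some literal $\neg x$ occurs in at least three labels. Branch on $x$.

If none of these applies, the state is a graph state.

f) Some edge has an endpoint of size at least 2. Branch on it.

g) Two edges are parallel. Branch on one of them.

h) Otherwise, let $v$ be a vertex of minimum positive degree $d$, with edges $e_1,\dots,e_d$. Branch on $e_1$. In the child where $e_1$ is deleted, branch on $e_2$, and so on up to $e_d$. ■

Case d) is an instance of Reduction 1. Indeed, let $x$ be a variable that is not a unit variable. The only label containing $x$ positively is that of $K_x$, which has a second literal. As b) and c) do not apply, that literal is the negation of another non-unit variable, so it becomes true.

Every branching settles at least one clause on each side. Hence the depth of a leaf plus the number of clauses in its groups is at most $m$.

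### 3.2 Measuring the tree

Put $\omega(1)=0$, $\omega(2)=2$, $\omega(3)=3$, and $\omega(s)=s-1/8$ for $s\ge4$.

**Lemma 2.** *Each node $u$ of the tree has a positive value $T(u)$, computable in polynomial time, such that:*

i) *the root has $T\le2^{m/2}$;*

ii) *$T(u_0)+T(u_1)\le T(u)$ whenever $u_0,u_1$ are the children of $u$;*

iii) *a leaf with groups of sizes $s_1,\dots,s_r$ has $T=2^{(\omega(s_1)+\dots+\omega(s_r))/2}$.*

*Proof.* Let $\mu_0$ be the number of clauses lying in groups, not counting groups of size 1 with an empty label. No operation increases $\mu_0$. In a graph state, call a vertex *heavy* if $s(v)\ge2$ and $s(v)+d(v)\ge4$, and put

$$\mu=\mu_0-\tfrac18\,(\text{number of heavy vertices}).$$

In other states put $\mu=\mu_0$. We set $T=2^{\mu/2}$, with one exception: at the nodes that branch on $e_2,\dots,e_d$ in case h), $T$ is the sum of the values of the two children.

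Property i) is clear. Property iii) holds because a leaf is a graph state without edges. For ii), we show in each case that $\sum2^{-\Delta/2}\le1$, where Δ ranges over the decreases of μ. Decreases of at least $(2,2)$ or $(1,4)$ suffice. In cases a), b), c) and e) the parent has $\mu=\mu_0$, so it is enough to bound the decrease of $\mu_0$.

*Case a).* Each side settles at least two clauses.

*Case b).* Setting $\neg y$ settles at least two clauses. Setting $y$ settles $K_x$, after which $x$ no longer occurs positively. The groups whose labels contained $\neg x$, of which there are at least two, are then settled by the time the state is reduced.

*Case c).* Setting $y$ settles $K_y$. Setting $\neg y$ empties the label of $K_y$, settles $K_x$ and, as in b), settles at least two further groups. This gives $(1,4)$.

*Case e).* Setting $x$ settles $K_x$. Setting $\neg x$ empties its label and settles at least three groups. This gives $(1,4)$.

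Now consider graph states. Deleting an edge lowers $\mu_0$ by at least 1, and only its endpoints can cease to be heavy. Taking an edge $uv$ lowers $\mu_0$ by $s(u)+s(v)$ plus the number of edges between $u$ and $v$. Every other vertex keeps its value of $s+d$ and does not shrink. So no heavy vertex other than $u$ and $v$ is lost, and every neighbor of size 1 and degree at least 3 becomes heavy.

*Case f).* If exactly one endpoint has size at least 2, the decreases are at least $(7/8,31/8)$. They suffice because $1+2^{-3/2}<1.354<2^{7/16}$. If both endpoints have size at least 2, the decreases are at least $(3/4,19/4)$, and $1+2^{-2}<2^{3/8}$.

*Case g).* Both endpoints have size 1, so we get $(1,4)$.

*Case h).* The graph is simple, and its non-isolated vertices have size 1. Deleting all $d$ edges isolates $v$ and lowers μ by at least $d+1$.

Write $e_i=vu_i$. Deleting $e_1,\dots,e_{i-1}$ and taking $e_i$ lowers μ by at least $i+2+k_i/8$. Here $k_i$ counts the neighbors of $u_i$, other than $v$, that have degree at least 3 after the deletions. The vertex $u_i$ has at least $d-1$ neighbors other than $v$, each initially of degree at least $d$. Each of them loses at most one edge in the deletions, and at most $i-1$ of them lose one. Hence $k_i\ge3-i$ if $d=3$, and $k_i\ge d-1$ if $d\ge4$.

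For $d=1,2,3$, the sum is therefore at most, respectively,

$$2^{-1}+2^{-3/2}<0.86,\qquad 2\cdot2^{-3/2}+2^{-2}<0.96,\qquad 2^{-2}+2^{-13/8}+2^{-33/16}+2^{-5/2}<0.991 .$$

For $d\ge4$, summing a geometric series bounds it by

$$2^{-d/2}\cdot\frac1{\sqrt2}+\bigl(1-2^{-d/2}\bigr)\cdot\frac{1+\sqrt2}2\,2^{-(d-1)/16}.$$

This is below $0.972$ for $d=4$ and below $0.961$ for $d=5$. For $d\ge6$ it is a convex combination of two numbers smaller than 1, since $\frac{1+\sqrt2}2\,2^{-5/16}<0.973$. □

### 3.3 Following an assignment

An *outcome* is a leaf together with one *discarded* clause in each of its groups. By Lemma 1, an outcome yields an assignment that satisfies every clause not discarded.

Fix an assignment τ and $q\in[0,1/2]$. We define a distribution $P_{\tau,q}$ on outcomes, used only in the analysis. Each group has a *representative*, which is initially its only clause.

- At a branching, give the variable its value under τ with probability $1-q$, and the other value otherwise.
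- When Reduction 2 merges two groups on $x$, keep the representative of the group whose literal on $x$ is false under τ.
- At the leaf, discard a clause from each group of size $s$ according to $\pi_{s,q}$, with the representative as the distinguished point.

Each choice uses fresh randomness.

**Lemma 3.** *Under $P_{\tau,q}$, each clause satisfied by τ is discarded with probability at most $q$.*

*Proof.* Let $C$ be such a clause, and let $\ell\in C$ be true under τ. Consider the first moment at which one of the following happens:

1. $C$ is settled;
2. $C$ stays in a group but ceases to be its representative;
3. the walk reaches a branching on the variable of $\ell$.

Until that moment, $\ell$ belongs to the label of the group represented by $C$. Indeed, setting other variables does not delete $\ell$, and an application of Reduction 1 involving its variable would settle the group. If Reduction 2 keeps $C$ as representative, the literal removed from its label is false under τ, so it is not $\ell$. Since all labels at a leaf are empty, one of the three events must occur.

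Condition on the history up to that moment. In the first case, $C$ is never discarded. In the second, $C$ never becomes a representative again, so it is discarded with probability at most $q$. In the third, $\ell$ is set to true with probability $1-q$, and this settles $C$. □

## 4 Counting the maximal satisfiable subsets

**Theorem 1.** *A formula with $m\ge2$ clauses has at most $g(m)\le3^{m/3}$ maximal satisfiable subsets, and $N_1(m)=g(m)$. A 1-list of size at most $g(m)$ can be output deterministically in time $O^*(3^{m/3})$ and polynomial working space.*

*When 3 divides $m$, the bound is attained if and only if the clauses can be partitioned into triples so that the satisfiable subsets are exactly those containing none of the triples.*

*Proof.* By Lemma 3 with $q=0$, every satisfiable set avoids the discarded clauses of some outcome. By Lemma 1, the clauses not discarded by an outcome form a satisfiable set. So every maximal satisfiable set is of this form, and the outcomes give a 1-list. They can be enumerated depth first. In view of Proposition 1, the first paragraph of the theorem follows once we show that there are at most $g(m)$ outcomes.

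Put $\sigma=3/2^{3/2}$. We have $s=2^{\omega(s)/2}$ for $s\le2$, and $s\le\sigma\,2^{\omega(s)/2}$ for $s\ge3$. For $s\ge4$ the latter follows from $s\le2^{s/2}$ and $2^{1/16}<\sigma$. Call a group *large* if it has at least three clauses, and let $b$ be the maximum number of large groups in a leaf. A leaf with group sizes $s_i$ has $\prod s_i$ outcomes, so Lemma 2 gives

$$\text{number of outcomes}\le\sigma^{b}\,2^{m/2}. \tag{2}$$

Since $b\le\lfloor m/3\rfloor$, this is at most $g(m)$ when $m\equiv0,2\pmod3$. When $m=3k+1$, it is at most $g(m)=4\cdot3^{k-1}$ provided that $b\le k-1$.

Suppose then that $m=3k+1$ and some leaf has $k$ large groups. Its depth is at most 1. If it is the root, there are at most $4\cdot3^{k-1}$ outcomes. Otherwise it consists of exactly $k$ groups of size 3, and the branch leading to it settles exactly one clause. This excludes cases a) and b) at the root. It also excludes h), where taking an edge settles two clauses and deleting it leaves groups of size 1.

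In cases c), e), f) and g), the other child of the root has $\mu\le\mu_0\le m-4=3(k-1)$. Its leaves have at most $k-1$ large groups each, so together they have at most $\sigma^{k-1}2^{3(k-1)/2}=3^{k-1}$ outcomes. The total is at most $3^k+3^{k-1}=g(m)$.

Finally, suppose that 3 divides $m$ and the bound is attained. By (2), $b=m/3$. So the root is a leaf and its groups are $m/3$ triples. By the first two sentences of the proof, a set is then satisfiable exactly when it omits a clause from every triple. The converse is immediate. □

## 5 Approximate pruning by sampling

We now keep only a random sample of the outcomes. For ratio 1, a natural walk would enter a child with probability proportional to its value $T$. For ratio 1/2, it would choose uniformly. We interpolate between the two with the exponent $1-H(q)$.

**Algorithm 2.** Fix a rational $p$ with $1/2\le\rho<p<1$. Put $q=1-p$, $\theta=1-H(q)$ and $M=2^{c(p)m+m^{2/3}}$. Repeat the following independently $\lceil4m^2M\rceil$ times.

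i) Walk down the tree of Algorithm 1. From a node with children $u_0,u_1$, move to $u_j$ with probability proportional to $T(u_j)^\theta$.

ii) At the leaf, discard a uniformly random clause from each group.

iii) Output the assignment given by Lemma 1. ■

Let $Q$ be the distribution of the outcome of one repetition. We ignore the rounding of probabilities: a relative error of $1/m^2$ per step changes $Q$ by a factor $1+o(1)$, which does not affect the argument. We first show that groups of size at least 4 can pay for the discount of 1/8 used in Section 3.2.

**Lemma 4.** *For all $s\ge1$, we have $D_s(q)\le c(p)\,\omega(s)$.*

*Proof.* For $s\le3$ this follows from the definition of $c$. Let $s\ge4$. We may assume that $q\le1/s$, since otherwise $D_s(q)=0$. By (1), and because $(s-1)/\ln s$ increases with $s$, the function

$$\frac{D_3}{\log3}-\frac{D_s}{\log s}$$

is concave on $[0,1/s]$. It is zero at 0 and nonnegative at $1/s$, hence nonnegative throughout. So $D_s(q)\le3c(p)\log_3s$. Finally $3\log_3s\le s-1/8$. This holds at $s=4$, where $3\log_34<3.79$, and the left side has derivative less than 1 for $s\ge4$. □

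**Lemma 5.** *Let τ be any assignment and $P=P_{\tau,q}$. The set $G$ of outcomes $z$ with $P(z)\le M\,Q(z)$ satisfies $P(G)\ge1-m^{-1/3}\log^2(1/q)$.*

*Proof.* Let $z$ be an outcome whose leaf has depth $h$ and group sizes $s_1,\dots,s_r$. Put $\mu=\sum\omega(s_i)$, so that $\mu\le m$. By concavity and Lemma 2,

$$T(u_0)^\theta+T(u_1)^\theta\le2^{1-\theta}\,T(u)^\theta .$$

The walk thus moves to $u_j$ with probability at least $2^{-H(q)}\bigl(T(u_j)/T(u)\bigr)^\theta$. Multiplying along the path gives

$$\log\frac1{Q(z)}\le hH(q)+\frac\theta2(m-\mu)+\sum_i\log s_i. \tag{3}$$

Under $P$, an outcome results from $h+r\le m$ random choices. For each choice, take minus the logarithm of the probability of the option selected, and subtract its conditional expectation, which is the entropy of that choice. Let $Z$ be the sum of these differences. Then

$$\log\frac1{P(z)}=hH(q)+\sum_i\bigl(\log s_i-D_{s_i}(q)\bigr)+Z. \tag{4}$$

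Each choice is either uniform, in which case its difference is 0, or gives every option probability at least $q$. So $Z$ is a sum of at most $m$ martingale differences, each of absolute value at most $\log(1/q)$. By Chebyshev's inequality, $Z\ge-m^{2/3}$ except with probability at most $m^{-1/3}\log^2(1/q)$.

When $Z\ge-m^{2/3}$, subtract (4) from (3), and use $\theta/2\le c(p)$ and Lemma 4:

$$\log\frac{P(z)}{Q(z)}\le\frac\theta2(m-\mu)+\sum_iD_{s_i}(q)-Z\le c(p)(m-\mu)+c(p)\mu+m^{2/3}=\log M.\qquad\square$$

**Theorem 2.** *For fixed ρ and $p$ as above, Algorithm 2 runs in time $O^*(2^{c(p)m+m^{2/3}})$ and polynomial working space. It outputs a ρ-list with probability tending to 1 as $m\to\infty$, uniformly over formulas. Consequently, for every fixed $\rho\in[1/2,1]$,*

$$N_\rho(m)=2^{(c(\rho)+o(1))m}.$$

*Proof.* Each repetition follows one path and takes polynomial time by Lemmas 1 and 2. This gives the time and space bounds.

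For the ratio, put $\varepsilon=p-\rho$. Fix a satisfiable set $S$ and an assignment τ satisfying it, and take $P$ and $G$ from Lemma 5. For large $m$ we have $P(G)\ge1-\varepsilon/2\ge1/2$. By Lemma 3, under $P$ conditioned on $G$, each clause of $S$ escapes being discarded with probability at least $p-\varepsilon/2=\rho+\varepsilon/2$.

For the analysis, *mark* each sampled outcome $z\in G$ independently with probability $P(z)/(MQ(z))$, which is at most 1. A repetition is marked with probability $P(G)/M\ge1/(2M)$. So at least $m^2$ repetitions are marked, except with probability at most $e^{-m^2/4}$.

Given which repetitions are marked, their outcomes are independent and distributed as $P$ conditioned on $G$. If there are at least $m^2$ of them, Hoeffding's inequality shows that a given clause of $S$ is satisfied by at least a fraction ρ of the marked assignments, except with probability at most $e^{-\varepsilon^2m^2/2}$.

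Take a union bound over the at most $2^m$ sets $S$ and their clauses. With probability $1-o(1)$, every satisfiable set $S$ has a nonempty sublist in which each clause of $S$ is satisfied by at least a fraction ρ of the members. This event does not involve any weights. When it holds, take any weighting and let $S$ be the set of clauses satisfied by an optimal assignment. The average weight satisfied by the members of its sublist is at least ρ times the weight of $S$. One of them is therefore ρ-approximate.

For $\rho<1$, letting $p$ decrease to ρ gives $\limsup\frac1m\log N_\rho(m)\le c(\rho)$. Theorem 1 covers $\rho=1$, and Proposition 1 gives the matching lower bound. □

## 6 Discussion

We have determined the exponential size of a search for MAX SAT that is pruned before the weights are known. Long clauses and interactions between many variables do not increase its exponent. Disjoint contradictory pairs are extremal up to $\rho_0$, and disjoint contradictory triples are extremal beyond it. For ρ < 1 we leave open the lower-order terms, and whether the lists can be built deterministically within the same time.

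The lists also serve nonlinear objectives. A 1-list contains an optimum for every monotone function of the set of satisfied clauses. A ρ-list contains a ρ-approximation for every maximum of nonnegative additive functions, as one sees by applying the definition to the additive function that attains the optimum. This covers the normalized monotone submodular objectives of [1].

The agreement with the Moon–Moser bound does not extend to sets of a prescribed size. Take the unit clauses $\neg x_i$ for $i\in\{0,1\}^k$, the clause $y_1\vee\dots\vee y_k$, and the $2k$ clauses $\neg y_j\vee\bigvee_{i:\,i_j=b}x_i$ for $j\le k$ and $b\in\{0,1\}$. Removing one clause $\neg x_i$ leaves the formula unsatisfiable, while removing any two makes it satisfiable. So there are $(1/2-o(1))m^2$ minimal correction sets of size 2. By Mantel's theorem, a graph with $m$ vertices has at most $m^2/4$ maximal independent sets of size 2.

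MIN SAT behaves quite differently. Join two non-tautological clauses when they contain opposite literals. The sets of clauses that can be falsified together are the independent sets of this graph, and every graph arises in this way [13]. One assignment for each maximal independent set therefore gives an exact list. Conversely, weighting a maximal independent set by 1 and all other clauses by 0 makes the optimum 0, so any finite ratio requires an assignment falsifying that whole set. By [15, 17], the worst-case list size for MIN SAT is thus $g(m)$ at every finite ratio. The two problems need equally long exact lists, but approximation shortens the list only for MAX SAT.
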